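# Can Linear Convolutional Networks Be Estimated Optimally in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value decomposition finds the best fit by a linear convolutional network (CNN) whose patches do not overlap. We prove an approximate counterpart for overlapping patches. For any target, a polynomial-time algorithm comes within a factor $1+\epsilon$ of the best two-layer CNN with $K$ filters. Its output has the same filter size and stride and, for fixed $\epsilon$, is wider by one logarithmic factor. The result covers sequences and images and needs no assumption on the magnitude, conditioning or genericity of the weights. It yields a polynomial-time estimator, itself a CNN, with prediction error $O(\sigma\sqrt{p/n})$, where $p$ is the number of parameters. This rate is minimax optimal up to a constant, for every stride and every number of filters. The method also approximates deep strided networks on sequences, with polylogarithmic losses. The main tool is a monotone matrix iteration that balances a lifted form of the target, after which random combinations of its channels can serve as the pooling weights.

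## 1 Introduction

Weight sharing gives a CNN few parameters, so one expects it to need few samples. Du, Wang, Zhai, Balakrishnan, Salakhutdinov and Singh (2018) made this precise for linear activations, with bounds that hold uniformly over all weights. Consider one filter of size $m$ and stride $s$, inputs of size $d$, and unknown pooling weights. They showed that the squared error of least squares is at most of order

$$\frac{\sigma^2\min\{d,\;m+(m/s)(d/s)\}\log d}{n},\tag{1}$$

and that the minimax squared error is at least of order $\sigma^2(m+d/s)/n$.

This leaves two questions. First, the bounds are far apart when the patches overlap heavily. If $s=d^{1/3}$ and $m=d^{2/3}$, the network has about $d^{2/3}$ parameters, yet (1) is no better than unstructured regression. Second, least squares is a non-convex problem here, and its computational complexity was left open. It was therefore unclear whether an efficient algorithm can obtain the full benefit of weight sharing.

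**Our contributions.** We show that it can, if the fitted network is slightly wider than the true one.

1. We give a polynomial-time algorithm that approximates an arbitrary linear predictor within $1+\epsilon$ of the best CNN with $K$ filters. For fixed $\epsilon$ it uses $O(K\log(2Km/s))$ filters of the same size and stride (Theorem 1). This is our main result.
2. We show that the minimax squared error is of order $\sigma^2\min\{d,K(m+d/s)\}/n$, with no logarithmic factor. A CNN attaining this rate can be found in polynomial time (Theorems 2 and 4).
3. We extend the approximation algorithm to multi-channel networks of any depth on sequences, with strides at least two (Theorem 3).

### 1.1 Comparison with existing work

*Efficient estimation.* Goel, Klivans and Meka (2018) learn one filter with overlapping patches when the pooling weights are known. Du and Goel (2018) learn both layers from polynomially many samples when $s>m/2$. Cao and Gu (2019) reach the parameter count, up to logarithms, for one filter without overlap. These papers allow nonlinear activations, which we do not. Even for linear activations, none of them covers unknown pooling weights with arbitrary overlap.

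*Approximation.* With one filter, the problem in Theorem 1 is a form of the approximate greatest common divisor problem. The algorithm of Karmarkar and Lakshman (1998) for that problem is exponential in the degree of the divisor. With several filters, the problem is closely related to global total least squares (Roorda and Heij, 1995) and generalized dynamic principal components (Peña and Yohai, 2016), which are solved by local iterations. Subspace methods (Moulines et al., 1995; Corless et al., 1995) are efficient, but their accuracy depends on conditioning. To our knowledge, no polynomial-time algorithm with a worst-case constant ratio was known, even with a logarithmic increase in width.

### 1.2 Other related work

Kohn et al. (2023) study the geometry of linear CNNs, and Diederen, Rauhut and Terstiege (2026) study gradient flow on them. Covering numbers of algebraic sets (Zhang and Kileel, 2023) give parameter-counting bounds but no algorithm. Zhang, Liang and Wainwright (2017) convexify CNNs with a nuclear norm.

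Our estimator starts by penalizing the nuclear norm of a Hankel-type matrix. This idea is standard (Cai et al., 2016; Sun, Oymak and Fazel, 2022), and our analysis of it follows Negahban and Wainwright (2011). Our addition at that step is a Gaussian width bound without logarithms. The penalized estimate need not be a narrow CNN, and converting it into one is the main difficulty.

The conversion borrows several ideas. The iteration is modeled on operator scaling (Gurvits, 2004) and the transform of Forster (2002), with a reweighting that recalls Sanathanan and Koerner (1963). The rounding uses random range finding (Halko, Martinsson and Tropp, 2011) and ridge leverage scores (Alaoui and Mahoney, 2015; Cohen, Musco and Musco, 2017). The extension to depth imitates the hierarchical singular value decomposition (Grasedyck, 2010).

## 2 Preliminaries

### 2.1 Problem setup

#### 2.1.1 Two-layer networks

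Fix a spatial dimension $\nu$, so that $\nu=1$ for sequences and $\nu=2$ for images. An input consists of blocks $x_j\in\mathbb R^s$ indexed by $j\in\mathbb Z_M^\nu$. A block holds all channels in one stride cell, so $c$ channels and stride $u$ give $s=cu^\nu$. There are $N=M^\nu$ blocks, and $d=sN$.

A filter has blocks $w_\alpha\in\mathbb R^s$ for $\alpha\in\mathcal J=\{0,\dots,J-1\}^\nu$, where $J\le M$. Its size is $m=sJ^\nu$. A network with $K$ filters and pooling weights $a$ computes

$$F(x)=\sum_{i=1}^K\sum_{j}a_{i,j}\sum_{\alpha\in\mathcal J}\langle w_{i,\alpha},x_{j+\alpha}\rangle=\langle\theta,x\rangle,\qquad \theta_j=\sum_{i=1}^K\sum_{\alpha\in\mathcal J}a_{i,j-\alpha}w_{i,\alpha}.\tag{2}$$

Let $\Theta_K\subseteq\mathbb R^d$ be the set of these vectors $\theta$, and put

$$p=\min\{d,\;K(m+N)\}.$$

Each filter has its own pooling weights, so the filters cannot be merged. For example, if $J=1$ then $\Theta_K$ is the set of $N\times s$ matrices of rank at most $K$. Since $\Theta_s=\mathbb R^d$, we assume $K\le s$. The interesting case is $K\ll s$.

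The padding in (2) is circular. Unpadded networks form the subclass in which $a_{i,j}=0$ whenever the patch at $j$ wraps around. The weighted pooling model of Du et al. is this subclass with $\nu=K=1$.

For $\nu=1$, every network in $\Theta_K$ is also an unpadded network with $K+2$ filters. Indeed, the total contribution of the wrapping patches is supported on the first and last non-wrapping patches, and one extra filter at each reproduces it.

#### 2.1.2 Deep networks

Here $\nu=1$, and the input has $N_0$ positions and $K_0$ channels, so $d=K_0N_0$. Layer $l\in\{1,\dots,L\}$ is a circular convolution with stride $u_l\ge2$, with $K_l$ output channels, and with filters of length at most $Ju_l$. Its output has $N_l=N_{l-1}/u_l$ positions, where $N_l$ is an integer. In particular $L\le\log_2d$. A linear readout $a$ follows layer $L$.

Identify an array on $N_l$ positions with a row vector of polynomials modulo $z^{N_l}-1$. The transpose of layer $l$ is then

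$$\mathsf W_l:\ a(z)\mapsto a(z^{u_l})W_l(z),\tag{3}$$

where $W_l$ is a $K_l\times K_{l-1}$ matrix polynomial of degree less than $Ju_l$. The network computes $\langle\theta,x\rangle$ with $\theta=\mathsf W_1\cdots\mathsf W_La$. We denote the set of these vectors by $\Theta^{\rm deep}$.

### 2.2 Least-squares estimation

Suppose the inputs are whitened, so that their empirical second-moment matrix is $I$. The mean squared training error of $\vartheta$ is then $\|\vartheta-y\|^2$ plus a nonnegative constant, where $y$ is the unconstrained least-squares solution. Training the CNN amounts to attaining

$$\operatorname{dist}(y,\Theta_K)=\inf_{\theta\in\Theta_K}\|y-\theta\|.$$

We study this problem for arbitrary $y$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Running times refer to real arithmetic. Elementary functions and Gaussian draws have unit cost, and standard matrix factorizations have polynomial cost.

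### 2.3 Assumptions and minimax analysis

For estimation we observe $Y^i=\langle\theta,x^i\rangle+\xi_i$ for $i=1,\dots,n$, with $\theta\in\Theta_K$. We assume:

- **(A1)** The $\xi_i$ are independent, centered and independent of the inputs. Their sub-Gaussian norms are at most a known $\sigma>0$.
- **(A2)** The $x^i$ are i.i.d. and centered. For all $v$, they satisfy $\|\langle x,v\rangle\|_{\psi_2}\le C_0\|v\|$ and $\mathbb E\langle x,v\rangle^2\ge c_0\|v\|^2$, with known constants $c_0,C_0>0$.

The prediction error is $\operatorname{err}(\hat\theta,\theta)=(\mathbb E_x\langle\hat\theta-\theta,x\rangle^2)^{1/2}$. The symbol $\lesssim$ hides constants that depend only on $\nu,c_0,C_0$.

## 3 Main results

### 3.1 Upper bounds

**Theorem 1 (approximation).** *Let $y\in\mathbb R^d$, $\epsilon,\eta\in(0,1]$ and $\delta\in(0,1/2]$. A randomized algorithm runs in time polynomial in $d$, $1/\epsilon$, $\log(1/\eta)$ and $\log(1/\delta)$, and returns the weights of a network $\hat\theta\in\Theta_{K'}$ with*

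$$K'\lesssim K\big(\epsilon^{-3}+\epsilon^{-1}\log(KJ)\big).$$

*With probability at least $1-\delta$,*

$$\|y-\hat\theta\|\le(1+\epsilon)\operatorname{dist}(y,\Theta_K)+\eta\|y\|.$$

**Theorem 2 (estimation).** *Assume (A1) and (A2). Let $\delta\in(0,1/2]$, and let $n$ be at least a sufficiently large constant times $p+\log(1/\delta)$. There is an estimator that returns a network $\hat\theta\in\Theta_{K'}$ with $K'\lesssim K\log(2KJ)$ and has the following property. For every $\theta\in\Theta_K$, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat\theta,\theta)\lesssim\sigma\sqrt{\frac{p+\log(1/\delta)}{n}},$$

*and the running time is polynomial in $n$, $d$ and $\log(2+\|\theta\|/\sigma)$.*

**Theorem 3 (depth).** *Let $y\in\mathbb R^d$, $\eta\in(0,1]$ and $\delta\in(0,1/2]$. A randomized algorithm runs in time polynomial in $d$, $J$, $\max_lK_l$, $\log(1/\eta)$ and $\log(1/\delta)$, and returns a network $\hat\theta$ of depth $L$ with strides $u_1,\dots,u_L$. Its layer $l$ has $O(L^2K_l\log(2LK_lJ))$ channels and filters of length at most $2lJu_l$. With probability at least $1-\delta$,*

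$$\|y-\hat\theta\|\lesssim L\big(\operatorname{dist}(y,\Theta^{\rm deep})+\eta\|y\|\big).$$

**Remarks.**

1. For whitened inputs and arbitrary labels, Theorem 1 gives a network whose training error is at most $(1+\epsilon)^2$ times the global optimum over $K$ filters. This holds up to an additive term that can be made exponentially small.
2. For the model of Du et al., Theorem 2 replaces (1) by $\sigma^2(m+d/s)/n$. The output can be taken unpadded, with $O(\log(2m/s))$ filters.
3. In Theorem 2 the magnitude of the weights affects only the running time, and only logarithmically. Their conditioning plays no role.

### 3.2 Lower bounds

**Theorem 4.** *Let $x^i\sim\mathcal N(0,I)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$. There is $c>0$, depending only on $\nu$, such that every estimator satisfies*

$$\sup_{\theta\in\Theta_K}\Pr\Big[\operatorname{err}(\hat\theta,\theta)\ge c\,\sigma\sqrt{p/n}\Big]\ge\frac15.$$

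**Remark.** This is a direct extension of the lower bound of Du et al. It applies to estimators of any form and running time, so the rate in Theorem 2 cannot be improved.

## 4 Proofs of upper bounds

We lift the target to a matrix made of its shifted copies. The lift of a CNN has low rank, but an arbitrary low-rank approximation of the lift does not come from a CNN. An approximation spanned by the shifts of a few signals does lead back to one, and we take these signals to be random combinations of the channels.

For few combinations to suffice, the effective rank of the lift must be spread evenly over the space of shifts. Section 4.2 enforces this by rescaling. Section 4.3 bounds the error that remains after rescaling, and Section 4.4 carries out the rounding.

### 4.1 The Fourier form and the lifted matrix

Let $\mathcal Z$ be the set of $N$ points $z\in\mathbb C^\nu$ whose coordinates are $M$-th roots of unity. For an array $y$, define the row vector $y(z)=N^{-1/2}\sum_jy_jz^j\in\mathbb C^s$. This transform is unitary.

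**Proposition 5.** *Every $\theta\in\Theta_K$ satisfies $\theta(z)=a(z)W(z)$ on $\mathcal Z$, where $a:\mathcal Z\to\mathbb C^K$ is a function and $W$ is a $K\times s$ matrix polynomial with exponents in $\mathcal J$. Conversely, if a complex array has this form with $h$ in place of $K$, its real part lies in $\Theta_{2h}$.*

*Proof.* The transform turns the convolution in (2) into a product, and every function on $\mathcal Z$ is the transform of an array. For the converse, use $\operatorname{Re}(a*w)=\operatorname{Re}a*\operatorname{Re}w-\operatorname{Im}a*\operatorname{Im}w$. ∎

Put $q=\lfloor(J-1)/2\rfloor$. Let $k$ be the number of multi-indices $\alpha\in\mathbb N_0^\nu$ of total degree $|\alpha|\le q$, so that $J^\nu\lesssim k\le J^\nu$. Define the unit row vectors

$$\phi_z=k^{-1/2}(z^\alpha)_{|\alpha|\le q},$$

and let $\Phi\in\mathbb C^{N\times k}$ have these rows. The *lift* of $y$ is

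$$\mathcal H(y)=[H_1,\dots,H_s],\qquad H_c=\operatorname{diag}\big(y_c(z)\big)_{z\in\mathcal Z}\,\Phi ,$$

where $y_c(z)$ is coordinate $c$ of $y(z)$. Row $z$ of the lift is $y(z)\otimes\phi_z$, so $\|\mathcal H(y)\|_F=\|y\|$.

A subscript $S\subseteq\mathcal Z$ selects rows. Write

$$r(S)=\operatorname{rank}\Phi_S,\qquad\rho=(2\nu+1)^\nu K.$$

The next lemma is the only property of $\Theta_K$ that the upper bounds use.

**Lemma 6.** *For all $\theta\in\Theta_K$ and $S\subseteq\mathcal Z$, we have $\operatorname{rank}\mathcal H(\theta)_S\le\rho\,r(S)$.*

*Proof.* Put $b=2\nu+1$. By Proposition 5, each column of the lift has the form $\sum_{i\le K}a_i(z)f_i(z)$. Here the $f_i$ are polynomials of total degree at most $q+\nu(J-1)<b(q+1)$. It suffices to show that such polynomials span a space of dimension at most $b^\nu r(S)$ on $S$.

Order the monomials by total degree and then lexicographically. Call $\alpha$ *standard* if $z^\alpha$, restricted to $S$, is not a linear combination of earlier monomials. The dimension of the polynomials of degree at most $e$ on $S$ equals the number of standard $\alpha$ with $|\alpha|\le e$.

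Multiplication by a monomial preserves the order. Hence, if $\alpha$ is standard, so is every multi-index that is coordinatewise at most $\alpha$. The map $\alpha\mapsto\lfloor\alpha/b\rfloor$ therefore sends standard indices of degree less than $b(q+1)$ to standard indices of degree at most $q$. There are $r(S)$ of the latter, and each has at most $b^\nu$ preimages. ∎

We also need a crude conditioning bound, proved in Appendix A.1. It enters the running time only through its logarithm.

**Lemma 7.** *Let $\chi=(kN)^{kN}$. For every $S\subseteq\mathcal Z$, each nonzero eigenvalue of $\Phi_S^*\Phi_S$ is at least $1/\chi$.*

### 4.2 Balancing the lift

The case $y=0$ is trivial, so in Sections 4.2–4.4 we normalize $\|y\|=1$. Fix $t\ge16\rho$ and $\lambda_0\in(0,1]$, and set

$$R=2\chi N/\lambda_0,\qquad\beta=1/\log_2R\in(0,1].$$

For a Hermitian $k\times k$ matrix $G$ with $0\prec G\preceq I$, define

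$$\kappa_z=\phi_zG\phi_z^*,\qquad\lambda_z=\lambda_0\kappa_z^{-\beta}\ge\lambda_0,\qquad D=\operatorname{diag}(\lambda_z\kappa_z),$$

$$\Gamma(G)=\Big(I+\frac1t\sum_{c=1}^sH_c^*\Big(D+\sum_{c'=1}^sH_{c'}GH_{c'}^*\Big)^{-1}H_c\Big)^{-1}.$$

The number $\lambda_z$ is a ridge parameter for frequency $z$. It grows very slowly as $G$ degenerates at $z$.

**Balancing algorithm.** Start from $G=I$. While $\Gamma(G)\not\succeq G/2$, replace $G$ by $\Gamma(G)$.

For the final $G$, define

$$A_c=D^{-1/2}H_cG^{1/2},\qquad A=[A_1,\dots,A_s],\qquad B=\sum_{c=1}^sA_c^*(I+AA^*)^{-1}A_c.$$

Row $z$ of $A$ is $\lambda_z^{-1/2}\,y(z)\otimes v_z$, where $v_z=\kappa_z^{-1/2}\phi_zG^{1/2}$ is a unit vector.

**Lemma 8.** *The algorithm stops after at most $k\log_2R\cdot\log_2(2/\lambda_0)$ replacements, and then*

$$t(I-G)\preceq B\preceq2tI.\tag{4}$$

*Proof.* The entries $\lambda_0\kappa_z^{1-\beta}$ of $D$ are nondecreasing in $G$, and inversion reverses the semidefinite order. Thus $\Gamma$ preserves that order. Since $\Gamma(I)\preceq I$, every iterate satisfies $\Gamma(G)\preceq G$.

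Let $g=(\lambda_0/2)^{1/\beta}\le1/2$. The positive semidefinite matrix $\sum_cH_c^*H_c$ has trace one. Hence $G\succeq gI$ implies

$$\Gamma(G)\succeq\big(1+g^{\beta-1}/\lambda_0\big)^{-1}I=\frac{g}{g+1/2}\,I\succeq gI.$$

All iterates therefore have determinant at least $g^k$. Each replacement at least halves the determinant, which gives the bound on their number.

At termination $G/2\preceq\Gamma(G)\preceq G$. So $G^{1/2}\Gamma(G)^{-1}G^{1/2}=G+B/t$ lies between $I$ and $2I$, and (4) follows. ∎

### 4.3 The cost of the balanced lift

Define the ridge leverage scores and their weighted sum,

$$\tau_z=\big[AA^*(I+AA^*)^{-1}\big]_{zz},\qquad\mathcal C=\sum_z\lambda_z\tau_z.$$

The rounding in Section 4.4 will have squared error at most about $\mathcal C$.

**Lemma 9.** $\ \mathcal C\le(1+16\rho/t)\operatorname{dist}(y,\Theta_K)^2+4\rho k\lambda_0$.

*Proof.* For a matrix $X$ with singular values $\sigma_i$, let $\operatorname{df}(X)=\sum_i\sigma_i^2/(1+\sigma_i^2)$. For every matrix $X'$ and every orthogonal projection $\Pi$,

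$$\operatorname{df}(X)\le\operatorname{rank}X'+\|X-X'\|_F^2,\qquad\operatorname{tr}\big[\Pi XX^*(I+XX^*)^{-1}\big]\le\operatorname{df}(\Pi X).\tag{5}$$

The first inequality follows from the Eckart–Young theorem. For the second, compute the trace in an orthonormal basis of the range of $\Pi$ that diagonalizes $\Pi XX^*\Pi$. Then apply Jensen's inequality to the concave function $x/(1+x)$.

Fix $\theta\in\Theta_K$ and put $e=y-\theta$. For $u>0$ let

$$S_u=\{z:\lambda_z\ge u\},\qquad f(u)=\rho\,r(S_u)+\sum_{z\in S_u}\frac{\|e(z)\|^2}{\lambda_z},\qquad\mathcal I=\int_0^\infty r(S_u)\,du.$$

Then $\mathcal I$ is finite and $\int_0^\infty f=\rho\mathcal I+\|e\|^2$.

*Step 1: bounding $\mathcal C$ by $\mathcal I$.* Split the rows $S_u$ of $A$ according to $y=\theta+e$. By Lemma 6, the part from $\theta$ has rank at most $\rho r(S_u)$. The part from $e$ has squared Frobenius norm $\sum_{z\in S_u}\|e(z)\|^2/\lambda_z$. So (5) gives $\sum_{z\in S_u}\tau_z\le f(u)$. Integrating over $u$,

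$$\mathcal C\le\rho\mathcal I+\|e\|^2.\tag{6}$$

*Step 2: comparing neighboring level sets.* We claim that

$$\tfrac t4\,r(S_u)\le f(u/2)\qquad\text{for all }u\ge2\lambda_0.\tag{7}$$

We may assume that $S_u$ is nonempty. Put $a=(\lambda_0/u)^{1/\beta}\le1/R$. Since $R^\beta=2$,

$$S_u=\{z:\kappa_z\le a\},\qquad S_{u/2}=\{z:\kappa_z\le Ra\}.$$

We have $\operatorname{tr}(G\Phi_{S_u}^*\Phi_{S_u})=\sum_{z\in S_u}\kappa_z\le Na$. By Lemma 7, every unit vector $x$ in the range of $\Phi_{S_u}^*$ satisfies $x^*Gx\le\chi Na$.

Let $\Pi$ be the spectral projection of $G$ for the eigenvalues at most $\chi Na$. By the Courant–Fischer theorem, $\Pi$ has rank at least $r(S_u)$. Since $\chi Na\le1/2$, the lower bound in (4) gives

$$\operatorname{tr}(B\Pi)\ge\tfrac t2\,r(S_u).$$

In the other direction, the second inequality of (5), applied to $A^*$, gives

$$\operatorname{tr}(B\Pi)=\operatorname{tr}\big[(I_s\otimes\Pi)A^*A(I+A^*A)^{-1}\big]\le\operatorname{df}\big(A(I_s\otimes\Pi)\big).$$

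For $z\notin S_{u/2}$,

$$\|v_z\Pi\|^2=\frac{\phi_zG\Pi\phi_z^*}{\kappa_z}\le\frac{\chi Na}{Ra}=\frac{\lambda_0}2.$$

These rows of $A(I_s\otimes\Pi)$ thus have total squared norm at most $\sum_z\lambda_0\|y(z)\|^2/(2\lambda_z)\le1/2$. Split the remaining rows as in Step 1. The first inequality of (5) now yields $\frac t2r(S_u)\le f(u/2)+\frac12$. Since $t\,r(S_u)\ge2$, this proves (7).

*Step 3: integrating.* Integrate (7) over $u\ge2\lambda_0$ and use $r(S_u)\le k$ for smaller $u$:

$$\tfrac t4(\mathcal I-2k\lambda_0)\le2\rho\mathcal I+2\|e\|^2.$$

As $t\ge16\rho$, we obtain $\mathcal I\le16\|e\|^2/t+4k\lambda_0$. Substitute this into (6) and take the infimum over $\theta$. ∎

### 4.4 Rounding to a network

Let $\omega\in\mathbb C^{s\times h}$ have independent circular complex Gaussian entries of variance $1/h$. Set

$$\Omega=\omega\otimes I_k,\qquad Q=\Omega^*A^*(I+A\Omega\Omega^*A^*)^{-1}A.$$

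Thus $Q$ is the coefficient matrix in the ridge regression of $A$ on $A\Omega$. Define a linear map $P$ on complex arrays by

$$(Px)(z)=\big(x(z)\otimes v_z\big)\,\Omega Q\,(I_s\otimes v_z^*).$$

**Lemma 10.** *There are an $h\times s$ matrix polynomial $W$ and a scalar polynomial $\pi$, both with exponents in $\mathcal J$, such that $\pi$ has no zero in $\mathcal Z$ and*

$$(Px)(z)=\frac{x(z)\,\omega}{\pi(z)}\,W(z).\tag{8}$$

*Moreover, for each $\epsilon'\in(0,1/2]$ there is an event $\mathcal E$ with the following properties.*

1. $\Pr(\mathcal E^c)\le12tk\exp\big(-\epsilon'^2h/(5t)\big)$.
2. *On $\mathcal E$ we have $\|y-Py\|\le(1+2\Xi)\sqrt{\mathcal C}$, where $\Xi\ge0$ is a random variable with $\mathbb E\,\Xi^2\le2t/h$.*
3. *For each fixed $x$, we have $\mathbb E\big[\mathbf 1_{\mathcal E}\|Px\|^2\big]\le(1-\epsilon')^{-2}(1+2t/h)\|x\|^2$.*

*Proof.* Since $(x(z)\otimes v_z)\Omega=x(z)\,\omega\,(I_h\otimes v_z)$, equation (8) holds with

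$$\pi(z)=z^{(q,\dots,q)}\phi_zG\phi_z^*,\qquad W(z)=z^{(q,\dots,q)}(I_h\otimes\phi_zG^{1/2})\,Q\,(I_s\otimes G^{1/2}\phi_z^*).$$

On $\mathcal Z$ we have $\bar z_i=1/z_i$. So these are polynomials with exponents in $\{0,\dots,2q\}^\nu\subseteq\mathcal J$.

Put $U=(I+AA^*)^{-1/2}A$ and $\Delta=\Omega\Omega^*-I$. Then $\|U\|_{\rm op}\le1$, and the $s$ diagonal blocks of $U^*U$ sum to $B$. We take

$$\mathcal E=\{U\Delta U^*\succeq-\epsilon'I\}.$$

Write $\Delta=h^{-1}\sum_{i\le h}\Delta_i$, where $\Delta_i=(g_ig_i^*-I_s)\otimes I_k$ and the $g_i\in\mathbb C^s$ are independent standard complex Gaussian vectors. The coordinates of such a vector satisfy $\mathbb E[g_a\bar g_bg_c\bar g_e]=\delta_{ab}\delta_{ce}+\delta_{ae}\delta_{bc}$. Together with (4), this gives

$$\mathbb E[\Delta_iU^*U\Delta_i]=I_s\otimes B\preceq2tI,\qquad\mathbb E[\Delta U^*U\Delta]\preceq\frac{2t}hI.\tag{9}$$

*Part 1.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le1$ and $\sum_i\mathbb EX_i^2\preceq V$, and let $v=\|V\|_{\rm op}$. The inequality states that for $u\ge\sqrt v+1/3$,

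$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge u\Big]\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{u^2}{2v+2u/3}\Big).$$

Take $X_i=-U\Delta_iU^*\preceq UU^*\preceq I$. By (9), $\mathbb EX_i^2\preceq2t\,UU^*$. Let $V$ be $2th$ times the matrix obtained from $UU^*$ by raising one largest eigenvalue to $1$. Then $v=2th$ and $\operatorname{tr}V/v\le\operatorname{tr}B+1\le3tk$.

If $\epsilon'^2h\ge5t$, then $u=\epsilon'h$ is admissible and gives the claim. Otherwise the claimed bound exceeds one.

*Part 2.* Let

$$T=A^*(I+A\Omega\Omega^*A^*)^{-1}A=U^*(I+U\Delta U^*)^{-1}U,\qquad E=(I+AA^*)^{-1}A,$$

and $\Lambda=\operatorname{diag}(\lambda_z)$. The resolvent identity gives

$$A-A\Omega Q=(I+A\Omega\Omega^*A^*)^{-1}A=E-E\Delta T.$$

The vector $(y-Py)(z)$ is row $z$ of $\Lambda^{1/2}(A-A\Omega Q)$ multiplied by the contraction $I_s\otimes v_z^*$. On $\mathcal E$, therefore,

$$\|y-Py\|\le\|\Lambda^{1/2}E\|_F+2\|\Lambda^{1/2}E\Delta U^*\|_F.$$

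Since $EE^*\preceq AA^*(I+AA^*)^{-1}$, we have $\|\Lambda^{1/2}E\|_F^2\le\mathcal C$. Put $\Xi=\|\Lambda^{1/2}E\Delta U^*\|_F/\sqrt{\mathcal C}$. Then (9) gives $\mathbb E\,\Xi^2\le2t/h$.

*Part 3.* Let $X$ have rows $x(z)\otimes v_z$, so that $\|X\|_F=\|x\|$. Since $\Omega Q=(I+\Delta)T$, on $\mathcal E$ we have

$$\|Px\|\le(1-\epsilon')^{-1}\|X(I+\Delta)U^*\|_F.$$

Square this and take expectations, using $\mathbb E\Delta=0$ and (9). ∎

### 4.5 Gaussian width and restricted eigenvalues

For estimation we use the norm $|v|=\|\mathcal H(v)\|_*/\sqrt{\rho k}$ and the set

$$\mathcal K=\{v\in\mathbb R^d:\ \|v\|\le1,\ |v|\le1\}.$$

The next lemma is proved in Appendix A.2.

**Lemma 11.** *For a standard Gaussian vector $g$, the width $\mathsf w(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}\langle g,v\rangle$ satisfies $\mathsf w(\mathcal K)\lesssim\sqrt p$.*

Write $\|v\|_X^2=n^{-1}\sum_i\langle x^i,v\rangle^2$. We use two standard facts about a symmetric subset $\mathcal K$ of the unit ball (Liaw et al., 2017; Vershynin, 2018, Sections 8.6 and 9.1). Each holds with probability at least $1-2e^{-u^2}$.

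- Under (A2), $\ \sup_{v\in\mathcal K}\big|\|v\|_X-(\mathbb E\langle x,v\rangle^2)^{1/2}\big|\lesssim(\mathsf w(\mathcal K)+u)/\sqrt n$.
- If a random vector $\zeta$ satisfies $\|\langle\zeta,v\rangle\|_{\psi_2}\le b\|v\|$ for all $v$, then $\sup_{v\in\mathcal K}\langle\zeta,v\rangle\lesssim b(\mathsf w(\mathcal K)+u)$.

Conditionally on the noise, the second fact applies to $\zeta=\sum_i\xi_ix^i$ with $b\lesssim\|\xi\|$. Also $\|\xi\|\lesssim\sigma\sqrt n$ with probability at least $1-e^{-n}$.

Put $\psi=\sqrt{(p+\log(1/\delta))/n}$. Under the hypotheses of Theorem 2, there is thus a constant $C_1$ such that, with probability at least $1-\delta/3$, all $v\in\mathbb R^d$ satisfy

$$\|v\|_X\ge\sqrt{c_0}\,\|v\|-C_1\psi(\|v\|+|v|),\qquad\frac1n\sum_i\xi_i\langle x^i,v\rangle\le C_1\sigma\psi(\|v\|+|v|).\tag{10}$$

### 4.6 Putting everything together

**Proof of Theorem 1.** Normalize $\|y\|=1$ and choose

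$$t=\frac{24\rho}{\epsilon},\qquad\lambda_0=\frac{\eta^2}{16\rho k},\qquad h=\Big\lceil\frac{324\,t}{\epsilon^2}+20\,t\log(48tk)\Big\rceil.$$

Run the balancing algorithm, draw $\omega$, and return $\hat\theta=\operatorname{Re}(Py)$. By (8) and Proposition 5, this is a network with $2h$ filters whose weights are explicit. By Lemma 8 the running time is polynomial, because $\log R\lesssim kN\log(2kN)+\log(1/\lambda_0)$.

Lemma 9 gives $\sqrt{\mathcal C}\le(1+\epsilon/3)\operatorname{dist}(y,\Theta_K)+\eta/2$. Apply Lemma 10 with $\epsilon'=1/2$. The event $\mathcal E$ has probability at least $3/4$. By Markov's inequality, so does the event $\Xi^2\le8t/h$, on which $2\Xi\le\epsilon/3$. With probability at least $1/2$, therefore,

$$\|y-\hat\theta\|\le\|y-Py\|\le(1+\epsilon/3)\sqrt{\mathcal C}\le(1+\epsilon)\operatorname{dist}(y,\Theta_K)+\eta.$$

Repeat the draw $\lceil\log_2(1/\delta)\rceil$ times and keep the network closest to $y$. ∎

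**Proof of Theorem 2.** Put $\mu=4C_1\sigma\psi$. Let $\tilde\theta$ minimize the convex function

$$\frac1n\sum_i\big(Y^i-\langle x^i,\vartheta\rangle\big)^2+\mu|\vartheta|$$

to within $\mu^2/2$. Comparison with $\vartheta=0$ confines the minimizer to a ball of radius $\sqrt{\rho k}\sum_i(Y^i)^2/(n\mu)$. With probability at least $1-\delta/3$, all $\|x^i\|$ and $|\xi_i|/\sigma$ are polynomially bounded. The ellipsoid method then finds $\tilde\theta$ in the stated time.

Assume (10) and let $v=\tilde\theta-\theta$. Write $\mathcal H(v)=V'+V''$, where $V''$ is obtained by projecting away the row and column spaces of $\mathcal H(\theta)$. By Lemma 6, $V'$ has rank at most $2\rho k$. Also $\|V'\|_F\le\|v\|$ and $\|\mathcal H(\theta)+V''\|_*=\|\mathcal H(\theta)\|_*+\|V''\|_*$. Hence

$$|\theta|-|\theta+v|\le\frac{2\|V'\|_*}{\sqrt{\rho k}}-|v|\le3\|v\|-|v|.$$

Comparing the objective at $\tilde\theta$ and at $\theta$ gives

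$$\|v\|_X^2\le\tfrac\mu2(\|v\|+|v|)+\mu(3\|v\|-|v|)+\tfrac{\mu^2}2.$$

If $\|v\|\ge\mu$, this implies $\|v\|_X^2+\frac\mu2|v|\le4\mu\|v\|$, and in particular $|v|\le8\|v\|$. The assumption on $n$ ensures that $9C_1\psi\le\sqrt{c_0}/2$. So (10) gives $\|v\|_X^2\ge c_0\|v\|^2/4$, and hence $\|v\|\le16\mu/c_0$. In either case $\|v\|\lesssim\mu$.

Finally, apply Theorem 1 to $y=\tilde\theta$ with $\epsilon=1$, $\eta=\min\{1,\mu/\|\tilde\theta\|\}$ and failure probability $\delta/3$. Since $\operatorname{dist}(\tilde\theta,\Theta_K)\le\|v\|$,

$$\operatorname{err}(\hat\theta,\theta)\lesssim\|\hat\theta-\theta\|\le3\|v\|+\mu\lesssim\sigma\psi.\qquad∎$$

**Proof of Theorem 3.** Normalize $\|y\|=1$ and put $s_l=u_1\cdots u_l$. The first $l$ layers compose to one convolution with stride $s_l$ and $K_l$ filters. These filters have length at most $J(s_1+\dots+s_l)\le2Js_l$. So $\Theta^{\rm deep}$ is contained in the two-layer class with $K_l$ filters, block size $K_0s_l$, and $\min\{2J,N_l\}$ blocks per filter.

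For each $l$, apply Sections 4.2–4.4 to $y$ and this class, with

$$t=16\rho,\qquad\lambda_0=\frac{\eta^2}{16\rho k},\qquad\epsilon'=\frac1{2L},\qquad h=\lceil20L^2t\log(48Ltk)\rceil.$$

This gives independent random maps $P_l$, with events $\mathcal E_l$ of probability at least $1-1/(4L)$. Return $\hat\theta=\operatorname{Re}(P_1\cdots P_Ly)$.

*The error.* Let $\mathcal E=\bigcap_l\mathcal E_l$, which has probability at least $3/4$. We have

$$y-P_1\cdots P_Ly=\sum_{l=1}^LP_1\cdots P_{l-1}(y-P_ly).$$

In each term, every outer map $P_i$ is independent of the vector it acts on. Apply part 3 of Lemma 10 to these maps, part 2 to $P_l$, and then Lemma 9. The factors from part 3 multiply to at most $4e^{1/10}$, so

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|P_1\cdots P_{l-1}(y-P_ly)\|^2\big]\lesssim\operatorname{dist}(y,\Theta^{\rm deep})^2+\eta^2.$$

The triangle inequality and Markov's inequality give the claimed error with probability at least $1/2$. Repetition raises this probability to $1-\delta$.

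*The architecture.* By (8), $P_l=\mathsf V_l\,\pi_l^{-1}\,\mathsf O_l$. Here $\mathsf O_l$ multiplies each block of $s_l$ positions by a fixed matrix. The scalar polynomial $\pi_l$ has degree less than $2J$ and no zero among the $N_l$-th roots of unity. The map $\mathsf V_l$ is a transposed convolution with stride $s_l$ and filter length at most $2Js_l$. Thus

$$P_1\cdots P_Ly=\mathsf V_1\,\pi_1^{-1}(\mathsf O_1\mathsf V_2)\,\pi_2^{-1}\cdots(\mathsf O_{L-1}\mathsf V_L)\,\pi_L^{-1}\mathsf O_Ly.$$

Each $\mathsf O_{l-1}\mathsf V_l$ has the form (3) with degree less than $2Ju_l$. It remains to remove the divisions.

Let $\pi$ have no zero among the $N_{l-1}$-th roots of unity, and put $u=u_l$. Define $\tilde\pi$ by $\tilde\pi(z^u)=\prod_{\zeta^u=1}\pi(\zeta z)$. Then $\deg\tilde\pi=\deg\pi$, and $\tilde\pi$ has no zero among the $N_l$-th roots of unity. Moreover,

$$\frac{a(z^u)W(z)}{\pi(z)}=\frac{a(z^u)}{\tilde\pi(z^u)}\cdot W(z)\prod_{\zeta^u=1,\ \zeta\ne1}\pi(\zeta z).$$

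This identity moves a division across layer $l$, toward the readout. It lengthens the filters of that layer by at most $u_l\deg\pi$.

Apply it for $l=2,\dots,L$ in turn. The denominator reaching layer $l$ has degree at most $2J(l-1)$, so the final filter length is at most $2lJu_l$. The last denominator is absorbed in the readout. Replacing each complex channel by two real channels gives a real network that computes $\hat\theta$. ∎

## 5 Proofs of lower bounds

**Proof of Theorem 4.** As in Du et al. (2018), we find large linear subspaces of the class.

- Let the filters select distinct coordinates of one block, and let the pooling weights vary. This gives a subspace of dimension $KN$.
- Place the filters on disjoint patches, and let the filters vary. This gives a subspace of dimension $m\min\{K,\lfloor M/J\rfloor^\nu\}\ge\min\{Km,2^{-\nu}d\}$.

One of the two has dimension $p'\gtrsim p$. Its unit ball contains at least $\max\{4,2^{p'}\}$ points at mutual distance at least $1/2$. Multiply these points by $c'\sigma\sqrt{p'/n}$, and call the results $\theta_0,\dots,\theta_T$. The laws $\mathbb P_i$ of the data satisfy

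$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)=\frac{n\|\theta_i-\theta_0\|^2}{2\sigma^2}\le2c'^2p'\le\frac{\log T}{16}$$

for a small absolute constant $c'$.

We now use Theorem 2.5 of Tsybakov (2009). It implies that when $T\ge2$ and the divergences are at most $(\log T)/16$, every estimator errs by at least half the minimum separation, with probability at least $1/5$, for some $\theta_i$. Here $\operatorname{err}$ is the Euclidean distance and half the separation is at least $c'\sigma\sqrt{p'/n}/4$. ∎

## 6 Concluding remarks and discussion

For two-layer linear CNNs, overlap between patches causes neither a statistical loss nor a computational barrier to the minimax rate. Three questions remain.

**Exact width.** Theorem 1 enlarges the network. We do not know whether its logarithmic factor can be removed, or what ratio is possible with exactly $K$ filters. We have not optimized the polynomial running time.

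**Samples for deep networks.** Combine the first step in the proof of Theorem 3 with Theorem 2. This gives an efficient estimator for $\Theta^{\rm deep}$ with $p$ replaced by $\min_lK_l(JK_0s_l+N_l)$. For stride two, bounded widths and filter lengths, and $L\ge\frac12\log_2d$, this quantity is $O(\sqrt d)$. It can be much larger than the parameter count. Some gap may be unavoidable for general architectures: deep networks without overlap include rank-one tensor regression, for which Luo and Zhang (2024) give evidence of computational hardness.

**Nonlinear activations.** Our argument relies on the factorization in Proposition 5, and it does not cover nonlinear networks.

## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 7

Let $S$ be nonempty. The matrix $k\Phi_S^*\Phi_S$ is positive semidefinite with trace at most $kN$. Its entries $\sum_{z\in S}z^{\alpha'-\alpha}$ are algebraic integers in the $M$-th cyclotomic field. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. This product is therefore a nonzero algebraic integer in that field.

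The field has at most $N$ automorphisms. Each sends the matrix to the corresponding matrix of another subset of $\mathcal Z$, with the same rank. The field norm of the product is thus a positive integer, and it is a product of at most $kN$ eigenvalues in $(0,kN]$. Each of these eigenvalues must be at least $(kN)^{1-kN}$. Dividing by $k$ proves the lemma. ∎

### A.2 Proof of Lemma 11

The bound $\sqrt d$ is immediate, so we prove the bound $\sqrt{K(m+N)}$. Add an independent standard Gaussian imaginary part to $g$. This leaves $\operatorname{Re}\langle g,v\rangle$ unchanged for real $v$, and it makes the Fourier coefficients $g_c(z)$ independent complex Gaussians.

Write each $z\in\mathcal Z$ coordinatewise as $z_i=\zeta_i\exp(\mathrm i\,\varphi_i/J)$, where $\zeta_i^J=1$ and $\varphi_i\in[-\pi,\pi)$. Grouping the points by $\zeta$ gives $J^\nu$ cells, each with at most $2^\nu N/J^\nu$ points. For an array $f$, let $f^\zeta$ be the matrix whose rows are the vectors $f(z)$ in cell $\zeta$. We claim that

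$$\|\mathcal H(f)\|_{\rm op}\lesssim\max_\zeta\|f^\zeta\|_{\rm op}.\tag{11}$$

Let $\mathcal B$ be the matrix whose entry in row $z$ and column $(c,\zeta)$ is $f_c(z)$ if $z$ lies in cell $\zeta$, and zero otherwise. After permuting rows and columns, $\mathcal B$ is block diagonal with blocks $f^\zeta$. The Taylor expansion

$$z^\alpha=\sum_{\gamma\in\mathbb N_0^\nu}\frac{(\mathrm i\varphi)^\gamma}{\gamma!}\,\zeta^\alpha(\alpha/J)^\gamma$$

gives $\mathcal H(f)=\sum_\gamma D_\gamma\mathcal B(I_s\otimes V_\gamma)$. Here $D_\gamma$ is diagonal with norm at most $\pi^{|\gamma|}/\gamma!$, and $V_\gamma$ has entries $k^{-1/2}\zeta^\alpha(\alpha/J)^\gamma$. The columns of $V_\gamma$ are orthogonal, so $\|V_\gamma\|_{\rm op}\le\sqrt{J^\nu/k}\lesssim1$. Summing over $\gamma$ proves (11).

Put $b=s+2^\nu N/J^\nu$. By the usual bound for Gaussian matrices (Vershynin, 2018, Theorem 4.4.5), each cell satisfies $\|g^\zeta\|_{\rm op}\le C\sqrt b$ with probability at least $1-2e^{-b}$. Write $g=g'+g''$, where $g'$ keeps the cells that satisfy this bound.

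By the Cauchy–Schwarz inequality, each cell contributes $O(b^2e^{-b/2})=O(1)$ to $\mathbb E\|g''\|^2$. Since $\mathcal H$ is an isometry, (11) now gives

$$\mathsf w(\mathcal K)\le\sqrt{\rho k}\;\mathbb E\|\mathcal H(g')\|_{\rm op}+\mathbb E\|g''\|\lesssim\sqrt{KJ^\nu b}+\sqrt{J^\nu}\lesssim\sqrt{K(m+N)}.\qquad∎$$
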